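# Sharp Thresholds for Interaction Graph Recovery on Bounded Domains: Growing Sieves and Sobolev Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, including the leading constant, how strong the edges of a sparse nonparametric pairwise graphical model must be for exact recovery. Strength is measured by conditional mutual information. For interactions in a growing sieve, the threshold is given by the large-deviation function of the noncentral chi-square distribution. For Sobolev interactions of smoothness $\alpha\ge2$ on bounded-degree graphs, it is the value of one convex program throughout the range $p\to\infty$, $\log p=o(n)$. This value has a closed form on either side of $n\asymp(\log p)^{\alpha+1}$. Above the threshold, a polynomial-time procedure recovers the graph with probability tending to one. Below it, every procedure fails with worst-case probability tending to one. No incoherence, eigenvalue or weak-dependence condition is imposed. When $\log\log n=o(\log p)$, adaptation to unknown smoothness leaves the constant unchanged.

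## 1. Introduction

When many bounded variables are measured together, one often wants to know which pairs remain dependent given all the others. Gaussian and Ising models attach one number to each pair. A nonparametric model attaches a function, and a weak edge can spread its signal over many basis coefficients. We ask how weak such edges can be before the graph becomes unrecoverable.

We observe $n$ independent copies of $X\in[0,1]^p$ with
$$\log p_0(x)=C+\sum_i f_i(x_i)+\sum_{i<j}f_{ij}(x_i,x_j),\tag{1}$$
where each component integrates to zero in each of its arguments. The target is $E=\{\{i,j\}:f_{ij}\ne0\}$.

Fan, Feng, Leng and Wu (2026) estimate $E$ by partially penalized weighted score matching. Their Theorem 2 proves exact recovery under restricted-eigenvalue and incoherence conditions. For a $d\times d$ cosine sieve and $s$ edges, it requires squared interaction norms of order at least $sd^6\log p/n$. They also show that shrinking the main effects can create false edges, and they leave adaptive sieve selection open.

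We use a penalized fit only to find strong edges and to estimate conditional distributions. Each remaining pair is tested through products of conditionally centered basis functions. Shrinkage bias then enters as a product of two estimation errors and is negligible. The test compares blocks of whitened coordinates with their chi-square null behavior.

Several lines of work precede ours. Sun, Kolar and Xu (2015) and Janofsky (2018) prove nonparametric selection consistency under incoherence. Shah, Shah and Wornell (2021) avoid incoherence in parametric continuous models. Smedira et al. (2026) give finite-sample guarantees for polynomial exponential families, and Kwon et al. (2026) treat general smooth densities at fixed dimension. Gao, Wang and Aragam (2025) relate optimal rates for structure learning to those for conditional independence testing. We know of no exact constant for model (1).

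Exact constants are known in Gaussian white noise, where there is no nuisance dependence. See Ermakov (1990) and Ingster and Suslina (2003) for detection, and Ingster and Stepanova (2014), Butucea and Stepanova (2017) and Butucea et al. (2018) for selection. The extremal sequence in Corollary 1 and the sum of two square roots in our thresholds come from that literature.

Our procedure also borrows its ingredients. The pilot uses the interaction screening loss of Vuffray et al. (2016), which is related to the criterion of Jeon and Lin (2006). The residual products form a generalized covariance measure (Shah and Peters, 2020). Rejecting for large values of the null rate function is the principle of Hoeffding (1965).

**Contributions.** First, we find the exact recovery threshold for growing sieves. For a $d\times d$ sieve its order is $(\log p+d\sqrt{\log p})/n$. The upper bound allows growing degrees and a different unknown sieve for each edge.

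Second, we find the exact minimax threshold for Sobolev interactions, including the transition regime in which the effective sieve dimension is comparable to $\log p$.

Third, we show that unknown main effects and strong neighboring interactions do not raise either threshold. For Sobolev classes this rests on a spectral comparison, which shows that the uniform background is least favorable.

Section 2 describes the procedure, Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

## 2. Edge testing on bounded domains: modeling, estimation, and computation

Throughout, $n\to\infty$, $p=p_n\to\infty$, and $\ell=\log p=o(n)$. The graph has at most $s$ edges, where $1\le s\le p^2$. Put
$$\tau=\sqrt{\log(np)/n},\qquad \sigma=\sqrt{2\log p}+\sqrt{\log s}.$$

### 2.1. Pairwise model and edge information

Let $L_1,L_2,\dots$ be orthonormal in $L_2[0,1]$, with $\int L_r=0$ and $\|L_r\|_\infty\le C_L$. For $a=(r,r')$, write $\phi_a=L_r\otimes L_{r'}$. Expand
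$$f_i=\sum_r\beta_{ir}L_r,\qquad f_e=\sum_a\gamma_{e,a}\phi_a .$$
The conditional density of $X_i$ given $X_{-i}$ is proportional to $e^{\psi_i}$, where $\psi_i=f_i+\sum_{j\ne i}f_{ij}$. Let $\theta^{(i)}$ be the coefficient vector of $\psi_i$.

The set $E$ is the conditional-independence graph (Fan et al., 2026, Proposition 1). We measure the strength of $e=\{i,j\}$ by the conditional mutual information
$$I_e=I(X_i;X_j\mid X_{-\{i,j\}}).$$

### 2.2. The chi-square rate function

For $k>0$, $\lambda\ge0$ and $y>-k$, define
$$J_k(\lambda,y)=\frac12\sup_{t<1}\Big\{t(k+y)-\frac{\lambda t}{1-t}+k\log(1-t)\Big\}.\tag{2}$$
This is the Chernoff exponent at $k+y$ of a chi-square variable with $k$ degrees of freedom and noncentrality $\lambda$. In particular, $J_k(0,y)=\{y-k\log(1+y/k)\}/2$.

Let $\mathcal H_k$ be the set of finite or infinite nonnegative sequences $(\lambda_b)$ for which some nonnegative sequence $(y_b)$ satisfies
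$$\sum_bJ_k(0,y_b)\le2\log p,\qquad \sum_bJ_k(\lambda_b,y_b)\le\log s.\tag{3}$$
We call $y$ a *witness*. Informally, it is an outcome that can be produced both by one of the $p^2$ nonedges and by one of $s$ edges with noncentralities $\lambda$.

Let $\Lambda_K$ be the largest scalar in $\mathcal H_K$. Lemma S.1 gives
$$\Lambda_K\asymp\ell+\sqrt{K\ell},\qquad \Lambda_K\sim\begin{cases}2\sigma^2,&K/\ell\to0,\\ 2\sigma\sqrt K,&K/\ell\to\infty.\end{cases}\tag{4}$$

### 2.3. Graph recovery: pilot fit and block tests

A *design* consists of a set $A$ of $K=Mk$ tensor indices, a number of blocks $M$, and a positive diagonal $K\times K$ matrix $D$. When $M=1$, the matrix $D$ plays no role. A list $\mathcal A$ of designs is *admissible* if $\log|\mathcal A|=o(\ell)$, $M$ is bounded, and uniformly over the list
$$K^{5/2}+K\ell=o(n).\tag{5}$$

Fix $\delta\in(0,1/8)$. Split the sample into parts of sizes $n_1=n_2=\lceil\delta n\rceil$ and $n_3=n-n_1-n_2$, with empirical means $\mathbb P_1,\mathbb P_2,\mathbb P_3$. The bounds $W$ and $N$ below are those of Assumption 1.

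*Step 1: pilot.* For each node $i$, let $\theta=(\beta,\gamma)$ range over coefficient vectors with all basis indices at most $N$, and let $\psi_\theta$ be the corresponding local potential. Compute
$$\tilde\theta^{(i)}\in\operatorname*{arg\,min}_{\|\theta\|_1\le W}\big\{\mathbb P_1e^{-\psi_\theta}+C_0\tau\|\theta\|_*\big\},\qquad \|\theta\|_*=\frac{\|\beta\|_1}{4C_L}+\|\gamma\|_1,\tag{6}$$
where $C_0$ is a sufficiently large constant. Select $e=\{i,j\}$, $i<j$, if its fitted block at node $i$ has Euclidean norm greater than $\sqrt\tau$.

*Step 2: residual products.* Put $Z=X_{-\{i,j\}}$. Let $\tilde q_i(\cdot\mid Z)$ be the density obtained from the fit at node $i$ by deleting the $ij$ term, exponentiating and normalizing. Define $\tilde q_j$ in the same way. For each design, form $T\in\mathbb R^K$ with entries
$$T_{(r,r')}=\Big\{L_r(X_i)-\int L_r\tilde q_i\Big\}\Big\{L_{r'}(X_j)-\int L_{r'}\tilde q_j\Big\},\qquad (r,r')\in A.$$
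Set $\tilde\Sigma=\mathbb P_2TT^\top$, and skip the design if this matrix is singular. Let $u_1,\dots,u_K$ be orthonormal eigenvectors of $\tilde\Sigma^{-1/2}D\tilde\Sigma^{-1/2}$, with eigenvalues $z_1\le\dots\le z_K$.

*Step 3: block test.* For $b=1,\dots,M$, let
$$U_b=n_3\sum_{(b-1)k<a\le bk}\big(u_a^\top\tilde\Sigma^{-1/2}\,\mathbb P_3T\big)^2 .$$
Select $e$ if, for some design,
$$\sum_{b=1}^MJ_k\big(0,(U_b-k)_+\big)>2(1+\delta)\log p.\tag{7}$$

The estimate $\widehat E$ consists of the pairs selected in Step 1 or Step 3. It does not use $s$.

### 2.4. Computation

Step 1 solves $p$ convex programs in $O(pN^2)$ variables. The other steps use univariate integrals and $K\times K$ eigendecompositions, for $p^{2+o(1)}$ combinations of pairs and designs. The number and size of these tasks are polynomial in $n$ and $p$. The joint normalizing constant is never needed.

## 3. Theoretical results

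**Assumption 1 (Local summability).** There are a constant $W$, integers $N\le n^{O(1)}$, and numbers $m_n\ge\tau$ with $m_n\sqrt{\log(np)/\ell}\to0$, such that for every node $i$:

1. $\|\theta^{(i)}\|_1\le W$;
2. the entries of $\theta^{(i)}$ with a basis index above $N$ have total absolute value at most $\tau$;
3. $\sum_a\min(|\theta^{(i)}_a|,\tau)\le m_n$.

The third condition is a capped-$\ell_1$ sparsity condition, as in Ren et al. (2015). It permits growing degrees. Any $m_n=C\tau^c$ with $0<c<1$ is allowed, and $W$ need not be small.

On bounded-degree graphs, Assumptions 1 and 2 of Fan et al. (2026) imply ours with the cosine basis. Indeed, two integrations by parts in each variable give cosine coefficients $O(r^{-2})$ and $O\{(rr')^{-2}\}$. One may then take $N=n$ and $m_n=C\tau^{1/3}$.

### 3.1. The exact threshold for growing sieves

**Theorem 1 (Edge recovery with growing dimension and sieve).** *Fix $\varepsilon\in(0,1)$ and take $\delta=\varepsilon/8$.*

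*(i) Let Assumption 1 hold, and let $\mathcal A$ be an admissible list of one-block designs. There is a constant $C_1$, depending only on $W$ and $C_L$, with the following property. If every $e\in E$ satisfies*
$$\sqrt{2I_e}\ \ge\ \min_{A\in\mathcal A}\Big\{(1+\varepsilon)\sqrt{\Lambda_{|A|}/n}+C_1\|\gamma_{e,A^c}\|_2\Big\},\tag{8}$$
*then $\Pr(\widehat E=E)\to1$.*

*(ii) Let $s\le p^{1+o(1)}$, and let $A\subset\{1,\dots,N\}^2$ have size $K$ satisfying (5). There is a family of models obeying Assumption 1, with at most $s$ edges, interactions supported on $A$, and*
$$2nI_e\ge(1-\varepsilon)\Lambda_K\qquad(e\in E),$$
*over which the worst-case probability of exact recovery tends to zero for every estimator.*

The critical information on a $K$-dimensional sieve is therefore $\Lambda_K/(2n)$. The minimum in (8) is taken separately for each edge, so choosing the sieve costs nothing to first order.

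To compare with Theorem 2 of Fan et al. (2026), take interactions in a $d\times d$ cosine sieve. In their notation, $R_n\gtrsim Gd^3\sqrt{\ell/n}$ and $\underline\kappa\lesssim G$. Their signal condition therefore forces
$$\min_{e\in E}\|\gamma_e\|_2^2\gtrsim |E|\,d^6\,\ell/n .$$
Condition (8) is used only for edges with $\|\gamma_e\|_2\le2\sqrt\tau$, and for these $I_e\asymp\|\gamma_e\|_2^2$ by Lemma S.5. It thus asks only for
$$\min_{e\in E}\|\gamma_e\|_2^2\gtrsim(\ell+d\sqrt\ell)/n .$$
Their connected-path example is verified for $\log p\asymp n^{1/3}$ and a coupling below $10^{-10}$. Theorem 1 covers that model for every fixed nonzero coupling and every $\log p=o(n)$.

### 3.2. The exact threshold for Sobolev interactions

Now take $L_{2r-1}(x)=\sqrt2\sin(2\pi rx)$ and $L_{2r}(x)=\sqrt2\cos(2\pi rx)$. For $a=(r,r')$, put
$$\varpi_a=1+\lceil r/2\rceil^2+\lceil r'/2\rceil^2,\qquad w_a=\varpi_a^\alpha .$$
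Fix $\alpha\ge2$, $B>0$ and $\Delta\ge1$, and let $s\le\Delta p/2$. Let $\mathcal S(\iota)$ consist of the densities (1) with maximum degree at most $\Delta$, at most $s$ edges, and
$$\max_i\sum_rr^{2\alpha}\beta_{ir}^2\le B^2,\qquad \max_e\sum_aw_a\gamma_{e,a}^2\le B^2,\qquad \min_{e\in E}I_e\ge\iota .$$
Define
$$\Lambda^*=\sup\Big\{\sum_a\lambda_a:\ \lambda\in\mathcal H_1,\ \sum_aw_a\lambda_a\le nB^2\Big\},\qquad \iota^*=\frac{\Lambda^*}{2n}.\tag{9}$$
This is a convex program in $\lambda$ and its witness.

**Theorem 2 (Exact minimax threshold).** *Fix $\varepsilon\in(0,1)$ and take $\delta=\varepsilon/8$.*

*(i) With the single design given in Appendix E.2,*
$$\inf_{\mathcal S((1+\varepsilon)\iota^*)}\Pr(\widehat E=E)\to1 .$$

*(ii) With the supremum taken over all estimators,*
$$\sup_{\check E}\ \inf_{\mathcal S((1-\varepsilon)\iota^*)}\Pr(\check E=E)\to0 .$$

*(iii) If $\log\log n=o(\log p)$, one admissible list achieves (i) for every $(\alpha,B)$ in any given compact subset of $[2,\infty)\times(0,\infty)$.*

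**Corollary 1 (Closed forms).** *Let $c_\alpha=\sqrt{2\pi/\{(\alpha+1)(2\alpha+1)\}}$. If $n/(\log p)^{\alpha+1}\to\infty$, then*
$$\iota^*\sim\Big(\alpha+\frac12\Big)B^{\frac{2}{2\alpha+1}}\bigg\{\frac{c_\alpha\big(\sqrt{2\log p}+\sqrt{\log s}\big)}{n}\bigg\}^{\frac{2\alpha}{2\alpha+1}}.$$
*If $n/(\log p)^{\alpha+1}\to0$, then*
$$\iota^*\sim\frac{\big(\sqrt{2\log p}+\sqrt{\log s}\big)^2}{n}.$$

The threshold does not depend on $\Delta$, although the class contains strongly dependent models. Dependence does change the geometry of each test. If the pair has marginal density $p_e$, the number of smooth directions at a given information scale is multiplied, asymptotically, by at most $\int p_e^{1/\alpha}$. Jensen's inequality bounds this factor by one. The eigenvectors in Step 2 adapt the blocks to this geometry, and Lemma S.6 makes the comparison precise.

## 4. Conclusion

Exact recovery in sparse nonparametric pairwise models has a sharp threshold in conditional mutual information. A convex pilot followed by block chi-square tests attains it without incoherence, even though the pilot shrinks the main effects.

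The results are asymptotic in $p$ and require a known bound $W$. The abstract conditions of Fan et al. (2026) allow growing envelopes, so they are not formally contained in Assumption 1. Our converse is limited to $s\le p^{1+o(1)}$. We have not determined the exact constants for denser graphs or for $\alpha<2$.

## Appendix A. Notation and preliminary identities

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Constants $c,C$ may depend on the fixed parameters, but not on $n$ or $p$. Since $\log(np)/\ell\le1+\log n$, condition (5) implies
$$K(K+\ell)\tau^2=o(\ell).\tag{S.1}$$

To prove a limit, it suffices to prove it along a further subsequence of every subsequence. We may therefore assume that $M$ is constant, $k/\ell\to\chi\in[0,\infty]$, and $\log s/\ell\to\kappa\in[0,2]$. Set
$$h=\ell,\quad j=J_\chi\quad(\chi<\infty);\qquad\quad h=\sqrt{k\ell},\quad j(\lambda,y)=(y-\lambda)^2/4\quad(\chi=\infty).$$
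Here (2) gives $J_0(\lambda,y)=(\sqrt y-\sqrt\lambda)^2/2$. For vectors, $j(\lambda,y)$ means $\sum_bj(\lambda_b,y_b)$. Finally, put
$$\rho_k(z)=\frac{2z}{k+\sqrt{k^2+4z^2}},\qquad G_k(\lambda,x)=\int_0^{\sqrt{\lambda x}}\rho_k(z)\,dz-\frac\lambda2 .$$

**Lemma S.1 (Rate function).**

*(a) $J_k(\lambda,y)$ is subadditive and positively homogeneous in $(k,\lambda,y)$. It vanishes only at $y=\lambda$ and increases as either argument moves away from the other. For $\vartheta\in[0,1]$, $J_k(\vartheta\lambda,\vartheta y)\le\vartheta J_k(\lambda,y)$.*

*(b) $J_k(0,y)-J_k(\lambda,y)=G_k(\lambda,k+y)$.*

*(c) If $\lambda,|y|=o(k)$, then $J_k(\lambda,y)=(1+o(1))(y-\lambda)^2/(4k)$. For every $\chi$, locally uniformly in $\lambda,y\ge0$,*
$$J_k(h\lambda,hy)/\ell\to j(\lambda,y),\qquad G_k\big(h\lambda,k+hy+o(h)\big)/\ell\to j(0,y)-j(\lambda,y).$$
*The last limit is zero if $\lambda=0$ and strictly increasing in $y$ if $\lambda>0$.*

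*(d) $\mathcal H_k$ is closed under decreasing coordinates. Summing a member of $\mathcal H_1$ over disjoint blocks of size $k$ gives a member of $\mathcal H_k$. Spreading each coordinate of a member of $\mathcal H_k$ evenly over $k$ indices gives a member of $\mathcal H_1$. The coordinates of members of $\mathcal H_k$, and of their witnesses, are $O(h)$. Moreover, (4) holds.*

*Proof.* The function (2) is a supremum of linear forms in $(k,\lambda,y)$. With $x=k+y$, its maximizer satisfies
$$1-t=\frac{k+\sqrt{k^2+4\lambda x}}{2x},\qquad y-\lambda=t(k+2y)-(k+y)t^2 .$$
Thus $t$ has the sign of $y-\lambda$. Also $\partial_yJ=t/2$ and $\partial_\lambda J=-t/\{2(1-t)\}$. These facts and convexity give (a). Both sides of (b) vanish at $\lambda=0$ and have the same $\lambda$-derivative.

If $\lambda,|y|=o(k)$, then $t\sim(y-\lambda)/k$, and integrating in $y$ gives the expansion in (c). With (b), this settles $\chi=\infty$. For $\chi<\infty$, use the homogeneity and joint continuity of $J_k(0,y)$ and $G_k(\lambda,x)$, including at $k=0$. The monotonicity follows from the integral defining $G$ when $\chi<\infty$, and from the formula $(2\lambda y-\lambda^2)/4$ when $\chi=\infty$.

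The first three claims in (d) follow from (a). The others follow from monotonicity and (c). The largest solution $\lambda$ of the limiting scalar constraints is $2(\sqrt2+\sqrt\kappa)^2$ if $\chi=0$, and $2(\sqrt2+\sqrt\kappa)$ if $\chi=\infty$. ∎

**Lemma S.2 (Spherical mixtures).** *For $\omega$ uniform on the unit sphere of $\mathbb R^k$ and $x\in\mathbb R^k$,*
$$0\le\log\mathbb Ee^{\sqrt\lambda\,\omega^\top x-\lambda/2}-G_k(\lambda,|x|^2)\le\log\big(1+\sqrt\lambda|x|/k\big).$$

*Proof.* This is a classical type of Bessel-ratio bound. Let $\Phi(z)=\log\mathbb Ee^{z\omega_1}$, $\rho=\rho_k$ and $R=\Phi'-\rho$. The function $x\mapsto\mathbb Ee^{\omega^\top x}$ equals its own Laplacian, so $\Phi''+\Phi'^2+(k-1)\Phi'/z=1$. Also $\rho^2+k\rho/z=1$, and $\rho(z)/z$ decreases. Hence
$$R'+\{\Phi'+\rho+(k-1)/z\}R=\rho/z-\rho'\ge0 .$$
Since $R(0)=0$, this gives $R\ge0$. Next,
$$(\Phi'+\rho+k/z)R=\Phi'/z-\Phi''\le\Phi'/z .$$
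As $0\le\Phi'\le1$, we get $R\le1/(z+k)$. Integrate from $0$ to $\sqrt\lambda|x|$. ∎

**Lemma S.3 (Quadratic forms of bounded vectors).** *Let $\xi_1,\dots,\xi_n\in\mathbb R^K$ be i.i.d. and centered, with identity covariance and $|\xi_i|\le C\sqrt K$. Assume (5), and put $S=n^{-1/2}\sum_i\xi_i$. There is an event $\mathcal G$ of probability at least $1-p^{-3}$ on which $|S|^2=O(K+\ell)$, and such that*
$$\log\mathbb E\big[e^{(v+S)^\top H(v+S)/2}\mathbf 1_{\mathcal G}\big]\le\tfrac12v^\top H(I-H)^{-1}v-\tfrac12\log\det(I-H)+o(\ell).$$
*The bound is uniform over $|v|^2\le C(K+\ell)$ and symmetric $H\preceq(1-c)I$ with $\|H\|^2\le C\ell/(K+\ell)$.*

*Proof.* Put $S_i=v+n^{-1/2}\sum_{i'\le i}\xi_{i'}$. For a unit vector $u$, the maximal Bernstein inequality (Freedman, 1975) gives
$$\Pr\Big\{\max_i|u^\top(S_i-v)|>z\Big\}\le2\exp\Big\{-\frac{z^2}{2+Cz\sqrt{K/n}}\Big\}.$$
Take $z=C'\sqrt{K+\ell}$ with $C'$ large, and use a $1/2$-net of at most $5^K$ unit vectors. Let $\mathcal G_i$ be the event that $|S_{i'}-v|\le2z$ for all $i'\le i$. Then $\mathcal G=\mathcal G_n$ has the required probability.

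Define $H_i=H\{I-(1-i/n)H\}^{-1}$ and $V_i=S_i^\top H_iS_i/2$. Then $H_{i-1}-H_i=H_iH_{i-1}/n\succeq0$, so
$$V_i-V_{i-1}=Y_i-\frac{S_{i-1}^\top H_iH_{i-1}S_{i-1}}{2n},\qquad Y_i=\frac{\xi_i^\top H_iS_{i-1}}{\sqrt n}+\frac{\xi_i^\top H_i\xi_i}{2n}.$$
On $\mathcal G_{i-1}$ we have $|H_iS_{i-1}|^2\le C\ell$, and hence $|Y_i|\le C\sqrt{K\ell/n}+CK/n=o(1)$. Given the past, $Y_i$ has mean $\operatorname{tr}H_i/(2n)$. Its conditional variance is at most
$$\big(|H_iS_{i-1}|/\sqrt n+CK/n\big)^2=|H_iS_{i-1}|^2/n+o(\ell/n).$$
Moreover, $S_{i-1}^\top H_iH_{i-1}S_{i-1}=\{1+O(1/n)\}|H_iS_{i-1}|^2$. Half the variance thus cancels the subtracted term, and on $\mathcal G_{i-1}$,
$$\log\mathbb E\big(e^{V_i-V_{i-1}}\mid\xi_1,\dots,\xi_{i-1}\big)\le\operatorname{tr}H_i/(2n)+o(\ell/n).$$
Iterate this bound. Since $H_i$ decreases in $i$,
$$\frac1n\sum_{i=1}^n\operatorname{tr}H_i\le\int_0^1\operatorname{tr}\{H(I-xH)^{-1}\}\,dx=-\log\det(I-H).$$
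Finally, $V_0=v^\top H(I-H)^{-1}v/2$. ∎

## Appendix B. The pilot and the local expansion

Under Assumption 1, the conditional density of any one or two coordinates given the others lies in $[c,C]$. The same then holds for their marginal densities.

**Lemma S.4 (Pilot error).** *With probability tending to one, for every pair $e$ and both of its endpoints $i$,*
$$|\tilde\gamma^{(i)}_e-\gamma_e|^2\le C\tau m_n,\qquad \mathbb E_Z\|\tilde q_i-q_i\|_2^2\le C\tau m_n,$$
*where $q_i(\cdot\mid Z)\propto e^{\psi_i-f_e}$.*

*Proof. Step 1: curvature.* For functions $g_j$ with $\int g_j=0$, we claim that
$$\operatorname{Var}\sum_jg_j(X_j)\ge c\sum_j\|g_j\|_2^2 .\tag{S.2}$$
Let $R_j=g_j(X_j)/p_0(X_j\mid X_{-j})$. Then $\mathbb E(R_j\mid X_{-j})=0$, so $\operatorname{Cov}(\sum_jg_j,\sum_jR_j)=\sum_j\|g_j\|_2^2$.

For $j'\ne j$, delete $f_{jj'}$ from the conditional density in $R_j$ and renormalize. This changes $R_j$ by at most $C\|f_{jj'}\|_\infty|g_j(X_j)|$. The new variable does not involve $X_{j'}$ and is therefore orthogonal to $R_{j'}$. Hence
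$$|\mathbb ER_jR_{j'}|\le C\|f_{jj'}\|_\infty\|g_j\|_2\|g_{j'}\|_2 .$$
Since $\sum_{j'}\|f_{jj'}\|_\infty\le C_L^2W$, we obtain $\mathbb E(\sum_jR_j)^2\le C\sum_j\|g_j\|_2^2$. Cauchy–Schwarz proves (S.2).

*Step 2: the basic inequality.* Fix $i$. Let $\theta^\circ$ be $\theta^{(i)}$ truncated at $N$, and set
$$\nu=\tilde\theta^{(i)}-\theta^\circ=(\nu_\beta,\nu_\gamma),\qquad Q=\mathbb E\psi_\nu^2 .$$
Each feature $\phi$ is centered in $x_i$, so $\mathbb E\phi e^{-\psi_i}=0$ and $|\mathbb E\phi e^{-\psi_{\theta^\circ}}|\le C\tau$. Apply Hoeffding's inequality and a union bound. With probability tending to one, at all nodes, every coordinate of the empirical gradient at $\theta^\circ$ is $O(\tau)$, and so is every entry of the error in the empirical Gram matrix.

On the feasible set, $e^{-\psi_\theta}\ge c$ and $\|\nu\|_1\le2W$. The loss at $\tilde\theta^{(i)}$ therefore exceeds the loss at $\theta^\circ$ by at least $cQ-C\tau\|\nu\|_1$. For large $C_0$, optimality in (6) gives
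$$cQ+\tfrac12C_0\tau\|\nu\|_*\le C_0\tau\big(\|\nu\|_*+\|\theta^\circ\|_*-\|\tilde\theta^{(i)}\|_*\big).$$
Write $[x,x']=\sum_a\min(|x_a|,|x'_a|)$. The right side is at most
$$2C_0\tau\big\{[\nu_\beta,\beta^\circ]/(4C_L)+[\nu_\gamma,\gamma^\circ]\big\}.$$

*Step 3: main effects.* Write $\psi_\nu=\sum_rL_r(x_i)\{\nu_{\beta,r}+\sum_jg_{rj}(x_j)\}$, and let $\bar\nu_r$ be the mean of the expression in braces. Integrating over $x_i$ and applying (S.2) gives $Q\ge c(|\bar\nu|^2+|\nu_\gamma|^2)$.

Also $\|\bar\nu-\nu_\beta\|_1\le C_L\|\nu_\gamma\|_1$. Replacing $\nu_\beta$ by $\bar\nu$ in Step 2 thus costs at most $C_0\tau\|\nu_\gamma\|_1/2$, which the left side absorbs. At most $m_n/\tau$ entries of $\theta^\circ$ exceed $\tau$ in absolute value, and the others have total mass at most $m_n$. Consequently
$$Q\le C\tau\big(\sqrt{m_nQ/\tau}+m_n\big),$$
so $Q\le C\tau m_n$.

Truncation contributes $O(\tau^2)=O(\tau m_n)$, and the first claim follows. After the $e$ block is deleted, the squared $L_2$ error of the potential is still $O(\tau m_n)$. Exponentiating and normalizing is Lipschitz in $L_2$ on bounded potentials, which proves the second claim. ∎

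Call a pair *weak* if $|\gamma_e|\le2\sqrt\tau$. Nonedges are weak. On the event of Lemma S.4, and for large $n$, Step 1 selects no nonedge and selects every pair that is not weak. Splitting the coefficients of a weak pair at $\tau$ gives $\|\gamma_e\|_1\le2\sqrt{m_n}+m_n$, so $\|f_e\|_\infty\to0$.

Let $P^\circ$ be the law under which $Z$ has its true distribution and, given $Z$, the coordinates $X_i,X_j$ are independent with densities $q_i,q_j$. For $u\in\ell_2$, set $f_u=\sum_au_a\phi_a$ and
$$T^\circ_u=f_u-\mathbb E^\circ(f_u\mid X_i,Z)-\mathbb E^\circ(f_u\mid X_j,Z)+\mathbb E^\circ(f_u\mid Z).$$
Define the operator $F$ by $u^\top Fu'=\mathbb E^\circ T_u^\circ T_{u'}^\circ$.

Given $Z$, the variable $T_u^\circ$ is the residual of $f_u$ after projection on additive functions. Under Lebesgue measure $f_u$ is orthogonal to those functions. Comparing densities therefore gives $cI\preceq F\preceq CI$, with constants depending only on $W$ and $C_L$.

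**Lemma S.5 (Weak pairs).** *Condition on a pilot satisfying Lemma S.4. Uniformly over weak pairs and designs, with $\gamma=\gamma_e$:*

*(a) $2I_e=(1+o(1))\,\gamma^\top F\gamma$;*

*(b) $\|\mathbb ETT^\top-F_{AA}\|=o(1)$;*

*(c) $|\mathbb ET-(F\gamma)_A|=o\big(|\gamma|+\sqrt{\ell/n}\big)$;*

*(d) $u^\top Fu\le(1+o(1))\int f_u^2\,p_e$, where $p_e$ is the marginal density of the pair.*

*Proof.* With $f=f_e$,
$$\frac{dP}{dP^\circ}=\frac{e^f}{\mathbb E^\circ(e^f\mid Z)}=1+f-\mathbb E^\circ(f\mid Z)+R,\qquad \|R\|_{L_2(P^\circ)}\le C\|f\|_\infty|\gamma|.\tag{S.3}$$
This ratio is uniformly $1+o(1)$. Since projection contracts norms, (d) follows.

Divide (S.3) by its two conditional marginals. The ratio $\varrho$ of the true conditional density of the pair to the product of its marginals then satisfies
$$\|\varrho-1\|_\infty=o(1),\qquad \|\varrho-1-T_\gamma^\circ\|_{L_2(P^\circ)}\le C\|f\|_\infty|\gamma| .$$
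Expanding $\varrho\log\varrho-\varrho+1$ to second order gives (a).

The variable $u^\top T$ is the integral of $f_u$ against $(\delta_{X_i}-\tilde q_i)\otimes(\delta_{X_j}-\tilde q_j)$, where $\delta_x$ is a point mass. Replace $\tilde q$ by $q$ one factor at a time. Cauchy–Schwarz and Lemma S.4 give
$$\|u^\top T-T_u^\circ\|_{L_2(P^\circ)}\le C|u|\sqrt{\tau m_n},$$
which proves (b). Conditional independence under $P^\circ$ gives
$$|\mathbb E^\circ u^\top T|=\Big|\mathbb E_Z\iint f_u\,(q_i-\tilde q_i)(q_j-\tilde q_j)\Big|\le C|u|\tau m_n=o\big(|u|\sqrt{\ell/n}\big).$$
Multiply (S.3) by $u^\top T$ and use $\mathbb E^\circ[T_u^\circ\{f-\mathbb E^\circ(f\mid Z)\}]=u^\top F\gamma$. This proves (c). ∎

## Appendix C. Size and power of the block test

Let $\Sigma=\operatorname{Cov}(T)$. For weak pairs, $|T|^2\le CK$, $\|\mathbb ETT^\top\|\le C$ and $|\mathbb ET|^2\le C\tau$. The matrix Bernstein inequality (Tropp, 2012) gives, for $0<x\le1$,
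$$\Pr\big(\|\tilde\Sigma-\mathbb ETT^\top\|>x\big)\le2Ke^{-cnx^2/K}.$$
Hence, with probability tending to one, $\|\tilde\Sigma-\Sigma\|\le C\sqrt K\tau=o(1)$ for all weak pairs and designs. From now on we condition on first and second subsamples for which this bound and Lemma S.4 hold. Both $\Sigma$ and $\tilde\Sigma$ then have spectrum in $[c,C]$.

Set
$$v=\sqrt{n_3}\,\tilde\Sigma^{-1/2}\mathbb ET,\qquad v^\circ=\sqrt{n_3}\,\tilde\Sigma^{1/2}\gamma_{e,A}.$$
By Lemma S.5,
$$|v-v^\circ|+\Big||v^\circ|-\sqrt{2n_3I_e}\Big|\le C_2\sqrt{n_3}\,|\gamma_{e,A^c}|+o\big(\sqrt{nI_e}+\sqrt\ell\big),\tag{S.4}$$
where $C_2$ depends only on $W$ and $C_L$. Write $v_{[b]}$ for the projection of $v$ on the $b$th block of eigenvectors, and put $\lambda_b=|v_{[b]}|^2$.

**Proposition S.1 (Size and power).** *Uniformly over weak pairs and designs, the conditional error probabilities satisfy the following bounds.*

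*(a) For a nonedge, (7) holds with probability at most $p^{-2-\delta+o(1)}$.*

*(b) If $\lambda/(1+2\delta)\notin\mathcal H_k$, then (7) fails with probability $o(1/s)$.*

*Proof.* Take any sequence of pairs, designs and conditioning samples. Pass to a subsequence as in Appendix A, along which also $\lambda/h\to\bar\lambda\in[0,\infty]^M$.

*Step 1: reduction.* Apply Lemma S.3 to $\xi=\Sigma^{-1/2}(T-\mathbb ET)$ on the third subsample. The matrix square root is Lipschitz on matrices with spectrum in $[c,C]$, so $\|\tilde\Sigma^{-1/2}\Sigma^{1/2}-I\|\le C\sqrt K\tau$. By (S.1), on $\mathcal G$,
$$\sqrt{U_b}=|(v+S)_{[b]}|+o(\sqrt\ell).\tag{S.5}$$
Put $Y_b=(U_b-k)_+/h$. By Lemma S.1, for large $n$, rejection implies $j(0,Y)\ge2+\delta$, and acceptance implies $j(0,Y)\le2+3\delta$.

*Step 2: large deviations.* Suppose that $\bar\lambda$ is finite. We claim that, for closed $\mathcal C\subset[0,\infty)^M$,
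$$\Pr(Y\in\mathcal C)\le p^{-\min\{3,\ \inf_{y\in\mathcal C}j(\bar\lambda,y)\}+o(1)}.\tag{S.6}$$
By (S.5), $U_b=|(v+S)_{[b]}|^2+o(h)$ on $\mathcal G$. In Lemma S.3, let $H$ act on block $b$ as $t_b\ell/h$, with $t_b$ fixed, and with $t_b<1$ if $\chi<\infty$.

At a point $y$, the resulting Chernoff exponent divided by $\ell$ converges. The contribution of block $b$ is the objective in (2) for $J_\chi(\bar\lambda_b,y_b)$ when $\chi<\infty$. It is $t_b(y_b-\bar\lambda_b)/2-t_b^2/4$ when $\chi=\infty$. In both cases the supremum over $t_b$ is $j(\bar\lambda_b,y_b)$. If $y_b=0$, it is approached with $t_b\le0$, so the positive part in $Y_b$ is harmless.

Thus, for each $\zeta>0$, the point $y$ has a neighborhood $O$ with $\Pr(\{Y\in O\}\cap\mathcal G)\le p^{-j(\bar\lambda,y)+\zeta}$ eventually. A fixed positive $t_b$ also gives $\Pr(\{Y_b>C\}\cap\mathcal G)\le p^{-3}$ for large $C$. A finite cover of $\mathcal C\cap[0,C]^M$ proves (S.6).

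For a nonedge, (S.4) gives $\bar\lambda=0$, and (a) follows.

*Step 3: power.* Let $\bar\lambda$ be finite, and let $\bar y$ minimize $j(\bar\lambda,\cdot)$ on the compact set $\{j(0,\cdot)\le2+3\delta\}$. Suppose that $j(\bar\lambda,\bar y)\le\kappa$. With $\vartheta=1/(1+2\delta)$,
$$j(0,\vartheta\bar y)<2,\qquad j(\vartheta\bar\lambda,\vartheta\bar y)\le\vartheta\kappa .$$
If $\kappa>0$, then $\vartheta h\bar y$ is eventually a witness for $\vartheta\lambda$. If $\kappa=0$, then $\bar y=\bar\lambda$, and $\vartheta\lambda$ is eventually its own witness. Both conclusions contradict the hypothesis. Hence $j(\bar\lambda,\bar y)>\kappa$, and (S.6) proves (b).

Finally, suppose that $\bar\lambda_b=\infty$ for some $b$. On $\mathcal G$, acceptance implies $|(v+S)_{[b]}|^2\le k+Ch$, which is impossible unless $\lambda_b=O(k+\ell)$. In that case, apply Lemma S.3 to block $b$ alone with $H=-(\ell/h)I$. The acceptance probability is at most $2p^{-3}+\exp(C\ell-c\ell\lambda_b/h)=o(1/s)$. ∎

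## Appendix D. The lower bound

**Proposition S.2 (Random matchings).** *Let $s\le p^{1+o(1)}$, and fix $M$ and $\vartheta\in(0,1)$. Let $A_1,\dots,A_M$ be disjoint sets of $k$ indices each, where $K=Mk$ satisfies (5). Let $(\lambda_1,\dots,\lambda_M)\in\mathcal H_k$ with $\sum_b\lambda_b\ge c(\ell+\sqrt{k\ell})$.*

*Set all main effects to zero, and draw a uniform matching with $\min(s,\lfloor p/4\rfloor)$ edges. Independently for each edge $e$ and each $b$, draw $\gamma_{e,A_b}$ uniformly from the sphere of radius $\sqrt{\vartheta\lambda_b/n}$. Set all other coefficients to zero.*

*Then $2nI_e=(1+o(1))\,\vartheta\sum_b\lambda_b$ uniformly over the edges, and the Bayes probability of exact recovery tends to zero.*

*Proof.* Pass to a subsequence along which $\vartheta\lambda/h\to\bar\lambda\ne0$, and along which a witness multiplied by $\vartheta/h$ converges to $\bar y$. By Lemma S.1,
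$$j(0,\bar y)\le2\vartheta,\qquad j(\bar\lambda,\bar y)\le\vartheta\kappa .$$
Put $g(y)=j(0,y)-j(\bar\lambda,y)$. Increase every coordinate of $\bar y$ slightly to obtain $\bar y'$ with $j(0,\bar y')<2$. By Lemma S.1(c), $g(\bar y')>g(\bar y)$.

*Step 1: the likelihood ratio of one pair.* For a nonnegative vector $\mu=O(h)$, draw $\gamma$ from the product of spheres with radii $\sqrt{\mu_b/n}$. Let $P_\mu$ be the resulting mixture law of $n$ draws from $e^{f_\gamma}/\int e^{f_\gamma}$. Thus $P_0$ is uniform. Write $\mathcal L_\mu=dP_\mu/dP_0$.

Every such $f=f_\gamma$ has $\|f\|_\infty\le C\sqrt{Kh/n}$. Condition (5) gives
$$h\|f\|_\infty=o(\ell),\qquad K\|f\|_\infty=o(h).\tag{S.7}$$
The expansion in Lemma S.5(a), with $F=I$, proves the claim about $I_e$. Also $n\log\int e^f=\sum_b\mu_b/2+o(\ell)$.

In this appendix let $U_b=n\sum_{a\in A_b}(\mathbb P_n\phi_a)^2$, computed from the whole sample. Lemma S.2 shows that, uniformly over $U_b=O(k+\ell)$,
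$$\log\mathcal L_\mu=\sum_bG_k(\mu_b,U_b)+o(\ell).\tag{S.8}$$

Given $\gamma$, the feature vector has mean $\gamma+O(\|f\|_\infty|\gamma|)$ and second-moment matrix $I+O(\|f\|_\infty)$. By (S.7), $\mathbb EU_b=k+\mu_b+o(h)$. Expanding the square gives $\operatorname{Var}U_b=O(K+h+K^2/n)=o(h^2)$. Therefore, under $P_\mu$,
$$U_b=k+\mu_b+o_P(h).\tag{S.9}$$

*Step 2: change of measure.* Let $\mathcal L_\mu^{(i)}$ be the likelihood ratio of data column $i$ alone. Each marginal of $e^f/\int e^f$ is within $C\|f\|_\infty|\gamma|$ of one in $L_2$. By Jensen's inequality,
$$\mathbb E_\mu\mathcal L^{(i)}_\mu=\mathbb E_0(\mathcal L^{(i)}_\mu)^2\le\sup_\gamma\exp(Cn\|f\|_\infty^2|\gamma|^2)=p^{o(1)}.$$

For fixed $y$, let $\mathcal B_y$ be the event that $|U_b-k-hy_b|\le\zeta_nh$ for every $b$, and that both column likelihood ratios for $\mu=hy$ are at most $p^{\zeta_n}$. If $\zeta_n\to0$ slowly enough, then $P_{hy}(\mathcal B_y)\to1$. On $\mathcal B_y$, (S.8) and Lemma S.1(c) give
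$$\mathcal L_{hy}=p^{j(0,y)+o(1)},\qquad \mathcal L_{\vartheta\lambda}=p^{g(y)+o(1)}.$$
Consequently
$$P_0(\mathcal B_y)=p^{-j(0,y)+o(1)},\qquad P_{\vartheta\lambda}(\mathcal B_y)=p^{-j(\bar\lambda,y)+o(1)}.\tag{S.10}$$
Since $\mathbb E_0(\mathcal L_{hy}\mid\text{column }i)=\mathcal L_{hy}^{(i)}$, we also have, uniformly and for either column,
$$P_0(\mathcal B_y\mid\text{column }i)\le p^{-j(0,y)+o(1)}.\tag{S.11}$$

*Step 3: an edge with small likelihood ratio.* Condition on the matching. The data on different edges are independent with law $P_{\vartheta\lambda}$. If $\kappa>0$, there are $p^{\kappa+o(1)}$ edges, and by (S.10) one of them satisfies $\mathcal B_{\bar y}$ with probability tending to one. If $\kappa=0$, then $\bar y=\bar\lambda$, and we apply (S.8) and (S.9) to a single edge. In both cases, with probability tending to one, some edge $e$ has $\mathcal L_{\vartheta\lambda}(e)=p^{g(\bar y)+o(1)}$.

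*Step 4: a nonedge with larger likelihood ratio.* At least $p/2$ vertices are unmatched, and their columns are independent and uniform. Let $V$ count the pairs among them that satisfy $\mathcal B_{\bar y'}$. By (S.10), $\mathbb EV=p^{2-j(0,\bar y')+o(1)}\to\infty$.

Disjoint pairs are independent. Pairs sharing a vertex are independent given its column. By (S.11),
$$\operatorname{Var}V\le\mathbb EV+p^{3-2j(0,\bar y')+o(1)}=o\{(\mathbb EV)^2\}.$$
So, with probability tending to one, some pair $e'$ of unmatched vertices has $\mathcal L_{\vartheta\lambda}(e')=p^{g(\bar y')+o(1)}$.

The posterior probability of a matching is proportional to the product of $\mathcal L_{\vartheta\lambda}$ over its edges. Replacing $e$ by $e'$ strictly increases this product. The true matching is therefore a posterior mode with probability tending to zero. A posterior mode is the Bayes rule for exact recovery, which completes the proof. ∎

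## Appendix E. Proofs of the main results

### E.1. Proof of Theorem 1

*(i)* By Lemma S.4, Proposition S.1(a), and a union bound over $p^{2+o(1)}$ tests, no nonedge is selected with probability tending to one. Step 1 selects the edges that are not weak.

For a weak edge, choose $A$ attaining the minimum in (8), and take $C_1=2C_2$. Since $\Lambda_{|A|}\ge c\ell$, (S.4) gives
$$|v|^2\ge(1-o(1))(1-2\delta)(1+\varepsilon)^2\Lambda_{|A|}>(1+2\delta)\Lambda_{|A|}.$$
Proposition S.1(b) and a union bound over at most $s$ edges finish the proof.

*(ii)* Apply Proposition S.2 with $M=1$, $\lambda=\Lambda_K$ and $\vartheta=1-\varepsilon/2$. Each model in the prior has $\|\theta^{(i)}\|_1\le C\sqrt{K(K+\ell)/n}$. By (S.1), Assumption 1 holds with $m_n$ equal to this bound plus $\tau$. The worst-case success probability is at most the Bayes success probability. ∎

### E.2. Proof of Theorem 2

By Cauchy–Schwarz, the coefficients at a node with a basis index above $d$ have $\ell_1$ mass $O(1/d)$. Taking $d\asymp\tau^{-1/3}$ verifies Assumption 1 with $N=n$ and $m_n=C\tau^{1/3}$.

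**The design.** Number the tensor indices $a=1,2,\dots$ in nondecreasing order of $\varpi_a$. Counting lattice points gives $\varpi_a\sim a/\pi$. Define $K_*$ and $h_*$ by
$$h_*=\ell+\sqrt{K_*\ell},\qquad K_*^\alpha h_*=n .$$
Then $K_*\to\infty$, and $K_*$ satisfies (5) because $\alpha\ge2$. For every integer $K$, Lemma S.1(d) gives
$$\Lambda^*\le\Lambda_K+nB^2/w_K.\tag{S.12}$$
Conversely, spreading a small multiple of $h_*$ evenly over the first $\lceil K_*\rceil$ indices is feasible in (9). Hence $\Lambda^*\asymp h_*$.

For a small constant $\eta$, choose an integer $k\in[\eta K_*,2\eta K_*]$, and set
$$M=\lceil\eta^{-2}\rceil,\qquad A=\{1,\dots,Mk\},\qquad D=\operatorname{diag}(w_a).$$
Put $w_0=0$. For large $n$ and $1\le b\le M$,
$$nB^2/w_{Mk}\le C\eta^2\Lambda^*,\qquad w_{bk}\le(1+C\sqrt\eta)\,w_{(b-1)k}+C\eta\,n/\Lambda^* .\tag{S.13}$$
Here and below, $C$ does not depend on $\eta$. The first bound uses $Mk\ge K_*/\eta$. For the second, $w_{bk}\le C\eta K_*^\alpha$ when $b\le\eta^{-1/2}$, and $w_{bk}/w_{(b-1)k}\le1+C\sqrt\eta$ otherwise.

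We use Weyl's law in the following form. For a smooth positive function $\rho$ on the torus $\mathbb R^2/\mathbb Z^2$, the number of eigenvalues at most $z$ of the problem
$$\{1-\nabla^2/(4\pi^2)\}^\alpha f=z\rho f\tag{S.14}$$
is asymptotic to $\pi z^{1/\alpha}\int\rho^{1/\alpha}$ as $z\to\infty$. This is the eigenvalue asymptotic for the positive elliptic pseudodifferential operator $\rho^{-1/2}\{1-\nabla^2/(4\pi^2)\}^\alpha\rho^{-1/2}$ (Hörmander, 1968; 1985, Chapter 29).

**Lemma S.6 (Spectral comparison).** *Under the conditioning of Appendix C, and for large $n$, every weak pair in every model of the class satisfies $z_a\ge(1-\delta)w_a$ for $k<a\le Mk$.*

*Proof.* Up to a constant, the conditional log density of a pair is a sum of at most $2\Delta+2$ components. The Fourier tails of these components tend to zero uniformly in $\ell_1$. The conditional densities, and hence their averages $p_e$, are therefore uniformly bounded and equicontinuous on the torus.

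By the Arzelà–Ascoli theorem, there is a fixed finite set of smooth positive functions $\rho$ with $\int\rho\le1+\delta/2$ such that each $p_e$ satisfies $p_e\le\rho-\delta/8$ for one of them. By Lemma S.5(b) and (d), for large $n$,
$$u^\top\tilde\Sigma u\le\int f_u^2\rho\qquad(u\in\mathbb R^A).$$
The $z_a$ are the min–max values of $u^\top Du/u^\top\tilde\Sigma u$. So $z_a$ is at least the $a$th eigenvalue of (S.14). By Weyl's law and Jensen's inequality, that eigenvalue is asymptotic to
$$\Big(\frac{a}{\pi\int\rho^{1/\alpha}}\Big)^\alpha\ \ge\ \frac{(a/\pi)^\alpha}{\int\rho}.$$
Since $k\to\infty$ and $w_a\sim(a/\pi)^\alpha$, the claim follows. ∎

**Part (i).** As in E.1, it suffices to show that $\lambda/(1+2\delta)\notin\mathcal H_k$ for each weak edge. Express $v^\circ$ in the eigenbasis, and put $\lambda_b^\circ=|v^\circ_{[b]}|^2$. Then
$$\sum_az_a(v_a^\circ)^2=n_3\,\gamma_{e,A}^\top D\gamma_{e,A}\le(1-2\delta)nB^2 .$$
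Lemma S.6 therefore gives
$$\sum_bw_{(b-1)k}\lambda_b^\circ\le(1-\delta)nB^2\le(1-\delta/2)nB^2.\tag{S.15}$$

We have $2nI_e\ge(1+\varepsilon)\Lambda^*\ge c\ell$, and (S.13) gives $n|\gamma_{e,A^c}|^2\le C\eta^2\Lambda^*$. By (S.4),
$$\sum_b\min(\lambda_b,\lambda_b^\circ)\ge|v^\circ|^2-2|v^\circ||v-v^\circ|\ge(1-C\eta-o(1))(1-2\delta)(1+\varepsilon)\Lambda^* .$$
With $\delta=\varepsilon/8$, we have $(1-2\delta)(1+\varepsilon)/(1+2\delta)\ge1+\varepsilon/5$. For small $\eta$, we can therefore choose $\lambda'$ with
$$0\le\lambda_b'\le\frac{\min(\lambda_b,\lambda_b^\circ)}{1+2\delta},\qquad \sum_b\lambda_b'=(1+\varepsilon/10)\Lambda^* .$$
By (S.13) and (S.15), again for small $\eta$,
$$\sum_bw_{bk}\lambda_b'\le(1+C\sqrt\eta)(1-\delta/2)nB^2+C\eta n\le nB^2 .$$
If $\lambda/(1+2\delta)$ belonged to $\mathcal H_k$, so would $\lambda'$. Spreading $\lambda'$ evenly over the blocks would give a feasible point of (9) with value above $\Lambda^*$. This contradiction proves (i).

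**Part (ii).** Take a feasible point of (9) with value at least $(1-\varepsilon/4)\Lambda^*$. Sum it over each of the first $M$ blocks of $k$ indices. By Lemma S.1(d) and (S.13), the resulting vector $\lambda$ lies in $\mathcal H_k$, and
$$\sum_b\lambda_b\ge(1-\varepsilon/4-C\eta^2)\Lambda^*,\qquad \sum_bw_{bk}\lambda_b\le(1+C\sqrt\eta)nB^2.\tag{S.16}$$
Apply Proposition S.2 with $\vartheta=1-\varepsilon/4$. For small $\eta$ and large $n$, its prior is supported on $\mathcal S((1-\varepsilon)\iota^*)$.

**Part (iii).** The constants above are uniform over the compact parameter set, so one choice of $\eta$, $M$ and $W$ suffices. Let $k$ range over the powers of two up to $2\eta K_*$, with $K_*$ computed at $\alpha=2$. Let $D=\operatorname{diag}(\varpi_a^{\alpha'})$, with $\alpha'$ in a finite grid of mesh $\zeta$. This list has $O(\log n)$ members and is admissible.

Given $\alpha$, select $k\in[\eta K_*,2\eta K_*]$ and $\alpha'\in[\alpha,\alpha+\zeta]$ from the list. The proof of Lemma S.6 gives $z_a\ge(1-\delta)\varpi_a^{\alpha'}$ for $a>k$. Since $\varpi_{Mk}/\varpi_k\le2M$ eventually, the left side of (S.15) is at most $(2M)^\zeta(1-\delta)nB^2$. For small $\zeta$, this is at most $(1-\delta/2)nB^2$. The rest of part (i) is unchanged. ∎

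### E.3. Proof of Corollary 1

Suppose first that $n=o(\ell^{\alpha+1})$. Then $K_*=o(\ell)$, and we may choose $K$ with $K_*\ll K\ll\ell$. Placing mass $\Lambda_1$ on the first index is feasible because $\ell=o(n)$. By (S.12),
$$\Lambda_1\le\Lambda^*\le\Lambda_K+o(\ell).$$
By (4), both bounds are asymptotic to $2\sigma^2$.

Now suppose that $\ell^{\alpha+1}=o(n)$, so that $K_*/\ell\to\infty$. Define $R$ by $\sigma c_\alpha R^{1+1/(2\alpha)}=nB^2$, and let $g_a=(1-w_a/R)_+$. Riemann sums give
$$|g|^2\sim\alpha^2c_\alpha^2R^{1/\alpha},\qquad \sum_aw_ag_a\sim\frac\alpha2c_\alpha^2R^{1+1/\alpha}.$$
In particular, $2\sigma|g|\sim2\alpha nB^2/R$.

For the lower bound, put $\lambda=2\sigma g/|g|$ and $y=\lambda\sqrt{2\ell}/\sigma$. All their entries are $o(1)$, and $\sum_aw_a\lambda_a\sim nB^2$. By Lemma S.1(c), for every fixed $\vartheta<1$, the sequence $\vartheta\lambda$ is eventually feasible with witness $\vartheta y$. Moreover,
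$$\sum_a\lambda_a=\sum_a\lambda_a(g_a+w_a/R)\sim(2\alpha+1)nB^2/R .$$

For the upper bound, spread the block sums in (S.16) evenly to obtain a sequence $\lambda'$. Since $k/\ell\to\infty$, (3), Lemma S.1(c) and the triangle inequality give $|\lambda'|\le(2+o(1))\sigma$. Using $1\le g_a+w_a/R$,
$$\sum_a\lambda'_a\le(2+o(1))\sigma|g|+(1+C\sqrt\eta)nB^2/R .$$
Let $\eta$ and $\varepsilon$ tend to zero. Then $\Lambda^*\sim(2\alpha+1)nB^2/R$, which is the stated formula. ∎
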